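\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{prop}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A locally balanced row-sampling finite element method with optimal sketch size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We study the projected and sketched finite element method of Wu, Kamilis and Polydorides for elliptic problems that must be solved for many diffusion coefficients. For a mesh of $k$ elements and a basis of $\rho$ discrete Laplacian eigenvectors, the existing guarantees for this method require a number of rows that grows like $\epsilon^{-2}$ in the tolerance and polynomially in the contrast $\kappa$ of the coefficient. We show that on quasi-uniform meshes $O(\rho)$ rows suffice, whatever $\epsilon$ and $\kappa$ are, if the rows are weighted in small blocks. When $\kappa/\epsilon$ is polynomially bounded in $k$, the whole online computation, from the coefficient to the nodal solution, takes $O(k+\rho^3)$ operations and cannot fail. With ordinary scalar weights we obtain an unbiased sketch of $O(\rho\log^d(2\kappa/\epsilon))$ rows in dimension $d$. We prove that this exponent cannot be lowered, so scalar weights cannot match block weights. The bounds on the sketch extend to graded meshes for the mass-weighted eigenbasis.

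\section{Introduction}

We consider the finite element method (FEM) for a diffusion equation whose coefficient changes from one query to the next while the mesh stays fixed. This situation arises in inverse problems and in real-time model prediction. Projecting the FEM system $Au=b$ onto $\rho$ orthonormal vectors $\Psi$ gives a small system $Gr=\Psi^Tb$. Its matrix is $G=X^TX$, where $X$ is dense and has $d$ rows for each of the $k$ elements. Direct assembly therefore costs $O(k\rho^2)$ operations for every new coefficient.

Building on sampling by effective resistance \cite{DM10} and effective stiffness \cite{AT11}, Wu, Kamilis and Polydorides \cite{WKP19} take for $\Psi$ the lowest eigenvectors of a discrete Laplacian. They replace $G$ by $\hat G=X^TSS^TX$, where $S$ selects and rescales $c$ independently drawn rows. The online cost is $O(k+c\rho^2)$. Their main theorem states that $\hat r=\hat G^{-1}\Psi^Tb$ satisfies
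\begin{equation}\label{old}
\|\Psi\hat r-u\|\le\frac{\lambda_{\max}(A)}{\lambda_{\min}(G)}\|u-\Pi u\|+\epsilon\|\Psi r\|,\qquad \Pi=\Psi\Psi^T,
\end{equation}
with probability $1-\delta$, provided that\footnote{We quote the condition with squared row norms, as they occur in the variance calculation of \cite{WKP19}.}
\[
c\ \ge\ \Bigl(1+\frac1\epsilon\Bigr)^2\,\frac{\|X\|_F^4-\|G\|_F^2}{\delta\,\lambda_{\min}(G)^2}.
\]
The right-hand side is at least $\rho(\rho-1)/(\delta\epsilon^2)$.

Lung et al.\ \cite{LWKP20} sample instead from leverage scores computed offline, and Polydorides et al.\ \cite{PWN26} have recently added Bernoulli sampling and control variates. Their bounds \cite[Lemma 3.5]{LWKP20}, \cite[Theorem 5.2]{PWN26} give a relative spectral error $\epsilon$ with $O(\epsilon^{-2}\rho\log(\rho/\delta))$ rows, multiplied by the mismatch between the offline and the true scores. The mismatch can grow in proportion to the contrast $\kappa$.

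Smaller sketches or higher accuracy are available if all of $X$ may be read. The method of Batson, Spielman and Srivastava \cite{BSS12} keeps $O(\rho/\epsilon^2)$ rows. Carath\'eodory's theorem reproduces $G$ with $O(\rho^2)$ rows \cite{MJF19}, and randomised preconditioning \cite{RT08} needs $O(\log(1/\epsilon))$ passes over $X$. Each of these costs at least of order $k\rho$ per query. Fast solvers for the unprojected system \cite{BHV08} avoid the projection error, but their cost per element grows with $\log(1/\epsilon)$. Empirical quadrature \cite{YP19} fits its weights to a training set, whereas the coefficient here may take an arbitrary value on every element.

Our contribution is to remove the tolerance, the contrast and the failure probability from the sample size while keeping the $O(k)$ cost of building the sketch. We construct two sketches, each in $O(k+\rho(\kappa/\epsilon)^\gamma)$ operations for any fixed $\gamma>0$.
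\begin{itemize}
\item The first uses $c=O(\rho)$ rows, chosen offline, with block diagonal weights. This order is optimal, since $\hat G$ is singular for $c<\rho$. It yields \eqref{old}, with the square root of the first factor, at a total cost of $O(k+\rho^3)$ whenever $\kappa/\epsilon\le k^{O(1)}$. That is the cost of reading the coefficient and of one Cholesky factorisation.
\item The second has scalar weights and is unbiased, as in \cite{WKP19}. It uses $O(\rho\log^d(2\kappa/\epsilon))$ rows. We show that the exponent $d$ is optimal for scalar weights.
\end{itemize}
The proof of \eqref{old} uses no property of the basis or the mesh. Our gains come from using both: we need an eigenbasis, and for the particular eigenbasis of \cite{WKP19} a quasi-uniform mesh. No smoothness is required of the coefficient or of the eigenvectors.

That eigenfunctions are compressible is known from electronic structure calculations \cite{LLYE12,LY15}. The closest theorem is that of Lu, Sogge and Steinerberger \cite{LSS19}: on a smooth manifold, the products of the first $\rho$ eigenfunctions lie within $\epsilon$ of a space of dimension $O(\rho^{1+\gamma}\epsilon^{-\gamma})$. We need local information instead, namely the rank of the basis on patches of the mesh. Our estimates for it combine three existing ideas. These are the iteration of Caccioppoli and Poincar\'e inequalities \cite{BH03,BL11,FMP15}, the harmonic extension of eigenfunctions in an extra variable \cite{Lin91}, and the comparison of quadratic forms across scales in the theory of harmonic functions of polynomial growth \cite{CM97,Kle10}. The random selection is the flight phase of balanced sampling \cite{DT04}. Controlling a residual through one extra constraint is a device from kernel quadrature \cite{HOL22}.

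Section \ref{sec:fem} fixes the setting and Section \ref{sec:sim} gives the algorithm. Section \ref{sec:rank} proves the local rank estimates on which it rests. The main theorem and the lower bound are in Section \ref{sec:err}. Three of the proofs are placed in the appendix.

\section{Finite element method preliminaries}\label{sec:fem}

Consider $-\nabla\cdot p\nabla u=f$, with Dirichlet, Neumann or mixed boundary conditions, on a bounded connected polytopal domain $\Omega\subset\R^d$, $d\in\{2,3\}$. Let $\Omega_1,\dots,\Omega_k$ be a conforming simplicial mesh with largest diameter $h$. The mesh is \emph{shape regular} if $(\diam\Omega_\ell)^d/|\Omega_\ell|$ is bounded by a constant, and \emph{quasi-uniform} if $h^d/|\Omega_\ell|$ is.

A non-empty set of boundary nodes is fixed; for the Neumann problem it is a single node. The other nodes are $x_1,\dots,x_n$, with hat functions $\phi_i$, and we identify $v\in\R^n$ with the function $\sum_iv_i\phi_i$. The coefficient equals $p_\ell>0$ on $\Omega_\ell$. The Galerkin system is $Au=b$, where $b$ is the same for all queries, as in \cite{WKP19}.

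\begin{definition}
The mesh, $b$, a contrast $\kappa\ge1$ and a tolerance $\epsilon\in(0,1)$ are given offline. A query is a positive vector $p\in\R^k$ with $p_{\max}/p_{\min}\le\kappa$. Its cost is the number of operations, in exact real arithmetic, performed after $p$ is received.
\end{definition}

\subsection{Notation}

For a matrix $V$, $V_i$ is its $i$th row and $V_J$ the submatrix with rows in $J$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_A^2=v^TAv$, and $\|g\|_y^2=\sum_iy_ig_i^2$ for a vector $y\ge0$. The condition number is $\cond(\cdot)$, the semidefinite order is $\preceq$, and $[m]=\{1,\dots,m\}$. Quadratic forms are identified with their matrices. Constants $C$, and those implied by $O(\cdot)$, depend only on $\Omega$, on the number $\Lambda$ below, and on the quasi-uniformity constant where that is assumed. Any further dependence is shown by a subscript.

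\subsection{Assembly of the stiffness matrix}

Let $D\in\R^{kd\times n}$ map a function to its gradients on the elements. It has full column rank. Put $W=\diag(|\Omega_\ell|)\otimes I_d$, and let $y\in\R^{kd}$ repeat each $p_\ell$ $d$ times. Then
\[
A=D^TW^{1/2}\diag(y)W^{1/2}D.
\]

\subsection{Dimensionality reduction}

Let $K$ be the stiffness matrix of a piecewise constant reference coefficient $a$, let $M$ be a positive diagonal matrix, and put $T=M^{-1}K$. Let $\mathcal S_\rho$ be spanned by $\rho$ eigenvectors of $T$ with the smallest eigenvalues, and let the columns of $\Psi$ be an orthonormal basis of $\mathcal S_\rho$.

\begin{assumption}\label{ass}
For some $\Lambda\ge1$, all the numbers $(\diam\Omega_\ell)^d/|\Omega_\ell|$, $a_\ell$ and $M_{ii}/|\mathrm{supp}\,\phi_i|$ lie in $[\Lambda^{-1},\Lambda]$, and the eigenvalues of $T$ on $\mathcal S_\rho$ are at most $\Lambda\rho^{2/d}$.
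\end{assumption}

This assumption is in force from now on. It covers the usual choices.

\begin{lemma}\label{lem:examples}
Assumption \ref{ass} holds, with $\Lambda$ independent of $k$ and $\rho$, in the following cases.
\begin{enumerate}
\item[(i)] The mesh is quasi-uniform, $\rho\le n$, and the eigenvectors are those of $D^TD$, as in \cite{WKP19}, or of $D^TWD$, as in \cite{LWKP20}.
\item[(ii)] The mesh is shape regular with arbitrary grading, $\rho h^d$ is below a small constant, $K=D^TWD$, and $M$ is the lumped mass matrix.
\end{enumerate}
\end{lemma}

We put
\[
V=W^{1/2}D\Psi,\qquad X=\diag(y)^{1/2}V,\qquad G_0=V^TV,\qquad G=X^TX=\Psi^TA\Psi .
\]
The matrices $V$ and $G_0$ are known offline, and $p_{\min}G_0\preceq G\preceq p_{\max}G_0$. The projected and sketched solutions are defined by
\[
Gr=\Psi^Tb,\qquad \hat G\hat r=\Psi^Tb,\qquad \hat G=X^TSS^TX,\qquad S=B\Gamma.
\]
Here $B\in\R^{kd\times c}$ consists of $c$ columns of the identity, and $\Gamma\in\R^{c\times c}$ holds the weights. In \cite{WKP19}, $\Gamma$ is diagonal.

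\section{Simulating the reduced system}\label{sec:sim}

Offline, we group the rows of $V$ into patches and interpolate each row from a few rows of its own patch.

\begin{definition}\label{def:split}
A splitting of rank $q$ and defect $\eta$ is a partition of $[kd]$ into patches, together with the following data. Each patch $P$ has a subset $J_P\subset P$ with $|J_P|\le q$ and a positive semidefinite form $E_P$ on $\R^\rho$. Each $i\in P$ has a row vector $F_i$ and a number $\beta_i\ge0$. For all $\xi\in\R^\rho$ they satisfy
\begin{equation}\label{split}
|V_i\xi-F_iV_{J_P}\xi|^2\le\beta_iE_P(\xi),\qquad \sum_{i\in P}\beta_i\le1,\qquad \sum_PE_P\preceq\eta^2G_0 .
\end{equation}
We denote by $\tilde V$ the matrix with rows $F_iV_{J_P}$.
\end{definition}

We use two splittings. The coarse one determines the size of the sketch, and the fine one keeps the work per element bounded.

\begin{prop}\label{prop:split}
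Let $\eta\in(0,1/2)$ and $\gamma\in(0,1]$.
\begin{enumerate}
\item[(i)] For some positive integer $s=O(\log(1/\eta))$ there is a splitting of defect $\eta$ with rank at most $\min\{\rho,Cs^d\}$ and at most $C(1+\rho/s^d)$ patches.
\item[(ii)] There is a splitting of defect $\eta$ with rank at most $C_\gamma$ and at most $C_\gamma\rho\,\eta^{-\gamma/2}$ patches, each contained in a patch of the first splitting.
\end{enumerate}
\end{prop}

The proof is in Section \ref{sec:rank}. We mark the data of the fine splitting by primes. Online, rows are discarded at random while prescribed sums are preserved exactly. We include the short proof of this known procedure \cite{DT04}.

\begin{lemma}\label{lem:balance}
Given $N$ positive weights $y_i$ and features $f_i\in\R^m$, one can draw in $O(Nm^3)$ operations a vector $y'\ge0$ with at most $m+1$ non-zero entries such that $\sum_iy_i'f_i=\sum_iy_if_i$ and $\mathbb E[y']=y$.
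\end{lemma}

\begin{proof}
While there are $m+2$ positive weights, find $\zeta\neq0$ supported on $m+2$ of them with $\sum_i\zeta_i=0$ and $\sum_i\zeta_if_i=0$. Since $\zeta$ has entries of both signs, there are largest numbers $t_\pm>0$ with $y\pm t_\pm\zeta\ge0$. Move to $y+t_+\zeta$ with probability $t_-/(t_++t_-)$, and otherwise to $y-t_-\zeta$. The step preserves the sum and the mean, costs $O(m^3)$, and removes at least one weight.
\end{proof}

\begin{algorithm}
\caption{Locally balanced sketching}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Offline}: $\Psi^Tb$ and both splittings, with $\eta=\epsilon/(24\sqrt\kappa)$.
\State \textbf{Input}: a query $p$, and hence $y$.
\State On each fine patch apply Lemma \ref{lem:balance} to $y$, with features $(F_i'^TF_i',\beta_i',\beta_i)$. Call the result $y'$.
\State \textbf{Variant (a), block weights.} Let $B$ select the rows in $\bigcup_PJ_P$, where $P$ runs over the coarse patches. With $Y_P=\diag(y_i)_{i\in J_P}$, compute the blocks of $\Gamma$ by Cholesky factorisation from
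\[
\Gamma_P\Gamma_P^T=Y_P^{-1/2}\Bigl(\sum_{i\in P}y_i'F_i^TF_i\Bigr)Y_P^{-1/2}.
\]
\State \textbf{Variant (b), scalar weights.} On each coarse patch apply Lemma \ref{lem:balance} to the positive entries of $y'$, with features $(F_i^TF_i,\beta_i)$. Call the result $y''$. Let $B$ select its support, and let $\Gamma$ be diagonal with entries $(y_i''/y_i)^{1/2}$.
\State \textbf{Output}: $S=B\Gamma$ and $\hat r=\hat G^{-1}\Psi^Tb$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:spectral}
In both variants, every realisation of Algorithm \ref{alg} satisfies
\begin{equation}\label{spectral}
(1-\epsilon/2)\,G\preceq\hat G\preceq(1+\epsilon/2)\,G .
\end{equation}
\end{prop}

\begin{proof}
Call weights $z\ge0$ admissible for a splitting if $\sum_{i\in P}z_i\beta_i\le p_{\max}$ on each of its patches. For such weights, \eqref{split} gives
\begin{equation}\label{defect}
\|(V-\tilde V)\xi\|_z^2\le p_{\max}\sum_PE_P(\xi)\le p_{\max}\eta^2\|\xi\|_{G_0}^2\le\kappa\eta^2\|\xi\|_G^2 .
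\end{equation}
The weights $y$ are admissible for both splittings. So are the weights $y'$, because line 3 preserves the sums against $\beta'$ and $\beta$ on every fine patch, and coarse patches are unions of fine ones. Likewise $y''$ is admissible for the coarse splitting. The other preserved sums give the two inner equalities in
\[
\|\xi\|_G=\|V\xi\|_y\approx\|\tilde V'\xi\|_y=\|\tilde V'\xi\|_{y'}\approx\|V\xi\|_{y'}\approx\|\tilde V\xi\|_{y'}=\|\tilde V\xi\|_{y''}\approx\|V\xi\|_{y''}.
\]
By \eqref{defect}, the two sides of each $\approx$ differ by at most $(\epsilon/24)\|\xi\|_G$. The quantity $\|\xi\|_{\hat G}$ equals $\|\tilde V\xi\|_{y'}$ in variant (a) and $\|V\xi\|_{y''}$ in variant (b). It therefore differs from $\|\xi\|_G$ by at most $(\epsilon/6)\|\xi\|_G$. Squaring gives \eqref{spectral}.
\end{proof}

\section{Local rank of the basis}\label{sec:rank}

Fix a centre $x_0\in\R^d$ and let $Q_R=\{x:|x-x_0|_\infty\le R\}$. Define the local energy and the local mass by
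\[
K_R(v)=\int_{Q_R\cap\Omega}a|\nabla v|^2,\qquad M_R(v)=\sum_{x_i\in Q_R}M_{ii}v_i^2 .
\]
For $0<w\le R$, let $\chi$ be the function of $|x-x_0|_\infty$ that equals $1$ up to $R+w/3$, vanishes from $R+2w/3$ on, and is affine in between. Let $\chi v$ be the vector with entries $\chi(x_i)v_i$. Then $\langle v,v'\rangle_\chi=(\chi v)^TMv'$ is a semi-inner product, and
\begin{equation}\label{mass}
M_R(v)\le\langle v,v\rangle_\chi\le M_{R+w}(v).
\end{equation}

\begin{lemma}\label{lem:cut}
Let $\sigma\in(0,1)$.
\begin{enumerate}
\item[(i)] On a subspace of $\R^n$ of codimension at most $C\sigma^{-d}(R/w)^d$,
\[
\langle v,v\rangle_\chi\le\sigma^2w^2K_{R+w}(v).
\]
\item[(ii)] On a subspace of codimension at most $C\sigma^{-d}(R/w)^{d-1}$,
\[
K_R(v)\le(\chi v)^TKv+\sigma K_{R+w}(v).
\]
\end{enumerate}
\end{lemma}

We shall apply this lemma to many nested cubes. Intersecting the subspaces would multiply the codimension by the number of cubes, and would cost a logarithm in both the sketch size and the work per element. The next lemma avoids that loss.

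\begin{lemma}\label{lem:chain}
Let $E_0\preceq\dots\preceq E_s$, $s\ge8$, be positive semidefinite forms on $\R^\rho$, and let $q_0\ge1$. Suppose that for all $i<s$ and $\sigma\in(0,1)$ we have $E_i\le\sigma E_{i+1}$ on a subspace of codimension at most $q_0\sigma^{-4}$. Let $P$ be a set of rows with $V_P^TV_P\preceq\Lambda E_0$. Then for every integer $q\ge1$ the first two conditions in \eqref{split} can be met with $|J_P|\le\min\{q,\rho\}$ and
\[
E_P=2\Lambda q^2(eq_0/q)^{s/4}E_s .
\]
\end{lemma}

\begin{proof}
Let $\mathcal H_i$ be $\R^\rho/\ker E_i$ with the inner product $E_i$. The identity induces contractions $\mathcal H_{i+1}\to\mathcal H_i$. By the min--max principle, the $j$th squared singular value of each is at most $(q_0/j)^{1/4}$; for $j\le q_0$ this bound is trivial.

Let $\mu_1\ge\mu_2\ge\cdots$ be the squared singular values of the composition $\mathcal H_s\to\mathcal H_0$, padded with zeros. The product of the $j$ largest singular values is submultiplicative \cite[Theorem 3.3.4]{HJ91}. Hence
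\[
\mu_j^j\le\mu_1\cdots\mu_j\le(q_0^j/j!)^{s/4}\le(eq_0/j)^{js/4}.
\]
As $s/4\ge2$, it follows that
\[
\sum_{j>q}\mu_j\le(eq_0/q)^{s/4}\sum_{j>q}(q/j)^2\le q\,(eq_0/q)^{s/4}.
\]

Since $V_P$ vanishes on $\ker E_s$, we have $V_P=UE_s^{1/2}$ with $U=V_P(E_s^{1/2})^\dagger$. The $j$th squared singular value of $U$ is at most $\Lambda\mu_j$. Every matrix has a set of at most $q$ rows whose span approximates it, in squared Frobenius norm, within a factor $q+1$ of its best approximation of rank $q$ \cite{DRVW06}. After discarding dependent rows we obtain $J_P$ and $F_i$ with $|J_P|\le\min\{q,\rho\}$ and
\[
\sum_{i\in P}\|U_i-F_iU_{J_P}\|^2\le\theta:=2\Lambda q^2(eq_0/q)^{s/4}.
\]
Put $\beta_i=\|U_i-F_iU_{J_P}\|^2/\theta$ and apply the Cauchy--Schwarz inequality.
\end{proof}

For a length $R$ we define a partition $\mathcal P(R)$ as follows. Tile $\R^d$ by the cubes $R(z+[0,1)^d)$, $z\in\mathbb Z^d$. For each tile, take the elements of diameter at most $R/2$ whose barycentre lies in it. Their rows form a patch, and they lie in the cube $Q_R$ concentric with the tile. Every other element forms a patch on its own. Such a patch is represented exactly by at most $\min\{d,\rho\}$ rows, with $E_P=0$.

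By shape regularity, $\mathcal P(R)$ has at most $C(1+R^{-d})$ patches. If $R/R'$ is an integer, then $\mathcal P(R')$ refines $\mathcal P(R)$. In the rest of this section $v=\Psi\xi$ and $H=(\Lambda\rho^{2/d})^{-1/2}$, so that the eigenvalues of $H^2T$ on $\mathcal S_\rho$ lie in $[0,1]$.

\subsection{First case: coarse patches}

\begin{proof}[Proof of Proposition \ref{prop:split}(i)]
Let $s\ge8$ and use $\mathcal P(sH)$. Extend $v$ in a discrete extra variable $j$ by
\[
v^{-1}=v^0=v,\qquad v^{j+1}=2v^j-v^{j-1}+H^2Tv^j,\qquad g^j=(v^{j+1}-v^j)/H .
\]
Then $Kv^j=M(g^j-g^{j-1})/H$ and $g^{-1}=0$. For any $\chi$, summation by parts gives
\begin{equation}\label{parts}
\sum_{j=0}^i(\chi v^j)^TKv^j+\sum_{j=0}^{i-1}\langle g^j,g^j\rangle_\chi=H^{-1}\langle v^i,g^i\rangle_\chi .
\end{equation}
Fix a tile, centre the cubes on it, and put $R_i=(s+i)H$. Define increasing forms by
\[
E_i(\xi)=\sum_{j=0}^iK_{R_i}(v^j)+\sum_{j=0}^{i-1}M_{R_i}(g^j),\qquad 0\le i\le s .
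\]
The patch $P$ of this tile satisfies $V_P^TV_P\preceq\Lambda E_0$.

For $i<s$, use Lemma \ref{lem:cut} with $R=R_i$, $w=H$ and $\sigma/2$. Impose the conditions of part (ii) on $v^0,\dots,v^i$, and those of part (i) on $v^i$ only. Since $R/w\le2s$, these are at most $Cs^d\sigma^{-d}$ linear conditions on $\xi$. When they hold, \eqref{mass} and \eqref{parts} give
\begin{align*}
E_i(\xi)&\le H^{-1}\langle v^i,g^i\rangle_\chi+\frac\sigma2\sum_{j=0}^iK_{R_{i+1}}(v^j)\\
&\le\frac\sigma2\bigl(K_{R_{i+1}}(v^i)M_{R_{i+1}}(g^i)\bigr)^{1/2}+\frac\sigma2E_{i+1}(\xi)\le\sigma E_{i+1}(\xi).
\end{align*}
Thus Lemma \ref{lem:chain} applies with $q_0=Cs^d$. The choice $q=\lceil36^4eq_0\rceil$ gives $E_P\preceq Cs^{2d}36^{-s}E_s$.

It remains to sum over the tiles. On an eigenvector of $H^2T$ with eigenvalue $\lambda\in[0,1]$, the map $v\mapsto v^j$ is multiplication by a number $\pi_j$, where $\pi_{-1}=\pi_0=1$ and $\pi_{j+1}=(2+\lambda)\pi_j-\pi_{j-1}$. By induction $\pi_j\le\pi_{j+1}\le3\pi_j$. Since $T$ is self-adjoint for the $K$ inner product, $\|v^j\|_K\le3^j\|v\|_K$.

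Each point lies in at most $5^d$ of the cubes $Q_{2sH}$. Using \eqref{parts} with $\chi\equiv1$, we obtain
\[
\sum_{\text{tiles}}E_s(\xi)\le5^dH^{-1}(v^s)^TMg^s=5^d\sum_{j=0}^s(v^s)^TKv^j\le C\,9^s\|\xi\|_{G_0}^2 .
\]
Hence $\sum_PE_P\preceq Cs^{2d}4^{-s}G_0$. This is at most $\eta^2G_0$ for some $s=O(\log(1/\eta))$. The number of patches is at most $C(1+(sH)^{-d})\le C(1+\rho/s^d)$.
\end{proof}

\subsection{Second case: fine patches}

\begin{proof}[Proof of Proposition \ref{prop:split}(ii)]
Let $s'\ge8$ and $R_i=2^{i-s'-1}H$ for $0\le i\le s'$. The partition $\mathcal P(R_0)$ refines $\mathcal P(sH)$. For one of its tiles, define increasing forms by
\[
E_i(\xi)=\sum_{j=0}^iK_{R_i}\bigl((R_i^2T)^jv\bigr).
\]
Again $V_P^TV_P\preceq\Lambda E_0$. Fix $i<s'$, and now write $R=R_i$ and $v^j=(R^2T)^jv$. Then
\[
E_i(\xi)=\sum_{j=0}^iK_R(v^j),\qquad E_{i+1}(\xi)=\sum_{j=0}^{i+1}16^jK_{2R}(v^j).
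\]
Given $\sigma$, put $m=\min\{i,\lceil1/\sigma\rceil\}$. The terms of $E_i$ with $j>m$, if there are any, sum to at most $(\sigma/3)E_{i+1}$.

Impose both parts of Lemma \ref{lem:cut}, with $w=R$ and $\sigma/3$, on $v^0,\dots,v^{m+1}$. These are at most $C\sigma^{-d-1}\le C\sigma^{-4}$ conditions. Since $Kv^j=R^{-2}Mv^{j+1}$, for $j\le m$ they give
\begin{align*}
K_R(v^j)&\le R^{-2}\langle v^j,v^{j+1}\rangle_\chi+\frac\sigma3K_{2R}(v^j)\\
&\le\frac{\sigma^2}9\bigl(K_{2R}(v^j)K_{2R}(v^{j+1})\bigr)^{1/2}+\frac\sigma3K_{2R}(v^j).
\end{align*}
Summing yields $E_i\le\sigma E_{i+1}$. So Lemma \ref{lem:chain} applies with a constant $q_0$ that does not depend on $s'$.

The cubes $Q_{H/2}$ overlap at most $C2^{ds'}$ times, and $\sum_j\|(H^2T/4)^jv\|_K^2\le2\|v\|_K^2$. Therefore
\[
\sum_PE_P\preceq Cq^2\bigl(2^d(eq_0/q)^{1/4}\bigr)^{s'}G_0 .
\]
Choose $q=O_\gamma(1)$ with $2^d(eq_0/q)^{1/4}\le2^{-4d/\gamma}$. Then take the least $s'\ge8$ with $Cq^22^{-4ds'/\gamma}\le\eta^2$. It satisfies $2^{ds'}\le C_\gamma\eta^{-\gamma/2}$, so there are at most $C(1+R_0^{-d})\le C_\gamma\rho\,\eta^{-\gamma/2}$ patches.
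\end{proof}

\section{Error analysis}\label{sec:err}

We now combine the simulation error with the error of the projection and count the operations.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, fix $\gamma\in(0,1]$, and put $L=\log(2\kappa/\epsilon)$. For every query, Algorithm \ref{alg} constructs $S$ in $O_\gamma(k+\rho(\kappa/\epsilon)^\gamma)$ operations and finds $\hat r$ in a further $O(c\rho^2)$.
\begin{enumerate}
\item[(a)] With block weights, $c\le C\rho$. The selected rows do not depend on $p$, and the blocks have order at most $CL^d$.
\item[(b)] With scalar weights, $c\le C\rho\min\{\rho,L^d\}$ and $\mathbb E[SS^T]=I$.
\end{enumerate}
In both cases, for every realisation and every $b$, the bound \eqref{spectral} holds and
\begin{align}
\|\Psi\hat r-u\|_A^2&\le\min_{v\in\mathcal S_\rho}\|u-v\|_A^2+\epsilon^2\|\Psi r\|_A^2,\label{energy}\\
\|\Psi\hat r-u\|&\le\Bigl(\frac{\lambda_{\max}(A)}{\lambda_{\min}(G)}\Bigr)^{1/2}\|u-\Pi u\|+\epsilon\,\cond(G)^{1/2}\|\Psi r\|.\label{euclid}
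\end{align}
\end{theorem}

\begin{proof}
\emph{Size.} The coarse splitting has rank $q\le\min\{\rho,Cs^d\}$ with $s=O(L)$. Variant (a) keeps at most $q$ rows per patch, so $c\le C(1+\rho/s^d)q\le C\rho$. Variant (b) keeps at most $q^2+2$ rows per patch, so $c\le C\rho q$. In that variant $SS^T=\diag(y_i''/y_i)$, and $\mathbb E[y'']=\mathbb E[y']=y$.

\emph{Cost.} Line 3 uses $O_\gamma(1)$ features, so it costs $O_\gamma(k)$. It leaves $k'\le C_\gamma\rho(\kappa/\epsilon)^{\gamma/2}$ positive weights. Line 4 costs $O((k'+\rho)q^2)$ and line 5 costs $O(k'q^6)$. Both are $O_\gamma(\rho(\kappa/\epsilon)^\gamma)$, since $q\le CL^d$. As $q\le\rho\le c$, forming $S^TX$, forming $\hat G$ and solving cost $O(c\rho^2)$.

\emph{Error.} By Proposition \ref{prop:spectral}, $\|G^{1/2}\hat G^{-1}G^{1/2}-I\|\le\epsilon$. Since $\hat r=\hat G^{-1}Gr$,
\begin{equation}\label{sim}
\|\hat r-r\|_G\le\epsilon\|r\|_G,\qquad\|\hat r-r\|\le\epsilon\,\cond(G)^{1/2}\|r\| .
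\end{equation}
The remaining argument is classical. The matrix $\Pi_A=\Psi G^{-1}\Psi^TA$ is the $A$-orthogonal projector onto $\mathcal S_\rho$, and $\Psi r=\Pi_Au$. Pythagoras' theorem gives \eqref{energy}. Moreover,
\[
\lambda_{\min}(G)\|\Pi_Av\|^2\le\|\Pi_Av\|_A^2\le\|v\|_A^2\le\lambda_{\max}(A)\|v\|^2 .
\]
A projector other than $0$ and $I$ has the same norm as its complement \cite{XZ03}, so $\|I-\Pi_A\|\le\|\Pi_A\|$. Now \eqref{euclid} follows from $u-\Psi r=(I-\Pi_A)(u-\Pi u)$ and \eqref{sim}.
\end{proof}

The factor $\cond(G)^{1/2}$ is removed by lowering the tolerance, which in variant (a) leaves the bound on $c$ unchanged. The fine splitting also lets us avoid the $n\rho$ operations of the product $\Psi\hat r$. This gives the direct counterpart of \eqref{old}.

\begin{corollary}\label{cor:linear}
Let the mesh be quasi-uniform and let $\kappa/\epsilon\le k^t$ for a fixed $t$. For every query one can compute, with a sketch of $O(\rho)$ rows and in $O_t(k+\rho^3)$ operations in total, a vector $\hat u\in\R^n$ that always satisfies
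\[
\|\hat u-u\|\le\Bigl(\frac{\lambda_{\max}(A)}{\lambda_{\min}(G)}\Bigr)^{1/2}\|u-\Pi u\|+\epsilon\|\Psi r\| .
\]
\end{corollary}

\begin{proof}
Choose offline a spanning forest of mesh edges rooted at the fixed nodes, and an element containing each of its edges. Integrating the element gradients $W^{-1/2}g$ along the forest defines a linear map $g\mapsto\mathcal Ig\in\R^n$. It costs $O(k)$ operations and satisfies $\mathcal IV=\Psi$.

Each entry of $\mathcal Ig$ is a sum of at most $n$ terms bounded by $Ch^{1-d/2}\|g\|$. Hence $\|\mathcal I\|\le Cn^{3/2}h^{1-d/2}$. The inverse inequality gives $\|V\|\le Ch^{d/2-1}$. Consequently $\cond(G_0)\le Cn^3$ and $\cond(G)\le C\kappa n^3$.

Run variant (a) with tolerance $\epsilon'=\epsilon/(C'\kappa^{1/2}n^{3/2})$, and return $\hat u=\mathcal I\tilde V'\hat r$. For large $C'$, \eqref{sim} gives $\|\hat r-r\|\le\epsilon\|r\|/2$, and \eqref{split} gives
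\[
\|\hat u-\Psi\hat r\|\le\|\mathcal I\|\,\epsilon'\|V\hat r\|\le Cn^{3/2}\epsilon'\|\hat r\|\le\epsilon\|r\|/2 .
\]
The term $\|u-\Psi r\|$ was bounded in the previous proof.

Since $n\le(d+1)k$, we can choose $\gamma$, depending only on $t$, with $(\kappa/\epsilon')^\gamma=O(k^{1/3})$. The sets $J'_P$ then contain $O_t(\rho k^{1/3})$ rows in all, so evaluating $\tilde V'\hat r$ costs $O_t(\rho^2k^{1/3}+k)$. Finally, $\rho^2k^{1/3}\le k+\rho^3$.
\end{proof}

\begin{remark}
For the Dirichlet problem in case (i) of Lemma \ref{lem:examples}, Friedrichs' inequality and Assumption \ref{ass} give $\cond(G)\le C\kappa\rho^{2/d}$. Variant (b) therefore attains the same error bound with $O(\rho\log^d(2\kappa\rho/\epsilon))$ rows, independently of $k$.
\end{remark}

With a dense $\Gamma$, any $\rho$ independent rows can reproduce $G$, but finding those weights amounts to assembling $G$. Theorem \ref{thm:main}(a) shows that small and cheap blocks are enough. The next result shows that scalar weights are not, however they are computed.

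\begin{theorem}\label{thm:lower}
There is an absolute constant $C_1$ with the following property. Let $\rho\ge C_1$, $0<\epsilon\le\rho^{-C_1}$ and $L=\log(1/\epsilon)$. Consider the Dirichlet problem on $(0,1)^d$, with $\Psi$ formed from the $\rho$ lowest eigenvectors of $D^TD$. There are a mesh, quasi-uniform with an absolute constant, and a query $p\in[1,2]^k$, such that every linear combination $\hat G$ of $c$ of the matrices $X_i^TX_i$ with $\|\hat G-G\|\le\epsilon\|G\|$ has
\[
c\ge C_1^{-1}\rho\,\min\{\rho,(L/\log L)^d\}.
\]
\end{theorem}

\begin{remark}
In this range, Theorem \ref{thm:main}(b) is thus optimal up to a factor $(\log L)^d$, a gap that we leave open. The hypothesis on $\hat G$ follows from \eqref{spectral}. It also follows, with $2\epsilon$ in place of $\epsilon$, if $\|\hat r-r\|\le\epsilon\|r\|$ for all $b$. The lower bound says nothing about weights fitted to a single right-hand side.
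\end{remark}

\section{Conclusions}

For a Laplacian eigenbasis, the Monte Carlo rate and the sensitivity to contrast of the sketched FEM can both be avoided. Balancing the weights on local patches gives a sketch of the optimal size $O(\rho)$. On quasi-uniform meshes it gives a solver of cost $O(k+\rho^3)$ at any polynomial accuracy and contrast. Scalar weights require a logarithmic factor, whose exact exponent is the spatial dimension.

The method reads the whole coefficient, as that of \cite{WKP19} does, so the sampling of \cite{LWKP20,PWN26} can remain cheaper at low accuracy and low contrast. Our results are theoretical. The constants have not been optimised, and we have not studied rounding errors or run numerical experiments.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:examples}]
In case (i) take $M=h^dI$, and take $a_\ell=h^d/|\Omega_\ell|$ or $a_\ell=1$, respectively. In case (ii) take $a_\ell=1$. Only the eigenvalue bound needs proof.

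The domain contains $\rho$ disjoint balls of radius $R\ge\rho^{-1/d}/C$. If $\rho h^d$ is small, then $R\ge8h$. For each centre $z$, take the nodal interpolant of $(1-2|x-z|/R)_+$. These functions have disjoint supports and satisfy $v^TKv\le CR^{d-2}$ and $v^TMv\ge R^d/C$. The min--max principle gives the bound. For the remaining values of $\rho$ in case (i), the inverse inequality gives $\|T\|\le Ch^{-2}\le C\rho^{2/d}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
Let $\Sigma=Q_{R+w}$ in part (i), and $\Sigma=\{R\le|x-x_0|_\infty\le R+w\}$ in part (ii). Call an element large if its diameter exceeds $w/9$. Shrinking a large element about a point where it meets $\Sigma$ shows that it has volume at least $w^d/C$ within distance $w$ of $\Sigma$. Hence $O(|\Sigma|/w^d)$ large elements meet $\Sigma$. We require $v$ to vanish on all of them.

Write $\Omega$ as a fixed finite union of convex polytopes with disjoint interiors. Intersect these with small boxes that tile $\Sigma$. For any constant $C'\geq1$, this cuts $\Sigma\cap\Omega$ into $O((C'/\sigma)^d|\Sigma|/w^d)$ convex cells of diameter at most $\sigma w/C'$. We require $v$ to have zero mean on every cell. The Poincar\'e constant of a convex set is at most its diameter \cite{Beb03}, so
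\begin{equation}\label{poincare}
\|v\|_{L^2(\Sigma\cap\Omega)}\le(\sigma w/C')\,\|\nabla v\|_{L^2(\Sigma\cap\Omega)} .
\end{equation}
The number of conditions is as claimed in both parts.

For (i), norm equivalence on each element bounds $\langle v,v\rangle_\chi$ by $C\sum_\ell\|v\|^2_{L^2(\Omega_\ell)}$, where the sum runs over the elements that meet $Q_{R+2w/3}$. The large ones contribute nothing and the others lie in $\Sigma$. Apply \eqref{poincare} with $C'$ large.

For (ii), write $(\chi v)^TKv$ as a sum over the elements, and omit those on which $v=0$. A remaining element that meets $Q_R$ is either small or disjoint from $\Sigma$, so $\chi=1$ on it. These elements together contribute at least $K_R(v)$. The other elements on which $\chi$ is constant contribute non-negative terms.

A remaining element on which $\chi$ is not constant is small and lies in $\Sigma$. Let $\chi_\ell\ge0$ be the value of $\chi$ at one of its vertices. Since $\chi$ is $(3/w)$-Lipschitz, the inverse inequality gives
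\[
\|\nabla(\chi v-\chi_\ell v)\|_{L^2(\Omega_\ell)}\le Cw^{-1}\|v\|_{L^2(\Omega_\ell)} .
\]
Summing, we find
\[
(\chi v)^TKv\ge K_R(v)-Cw^{-1}\|v\|_{L^2(\Sigma\cap\Omega)}\|\nabla v\|_{L^2(\Sigma\cap\Omega)},
\]
and \eqref{poincare} finishes the proof.
\end{proof}

The lower bound rests on a one-dimensional construction. From here on all constants are absolute. Let $\partial$ map functions of $x\in\{0,\dots,N\}$ that vanish at both ends to their differences, indexed by the midpoints $z\in\{\frac12,\dots,N-\frac12\}$. Products of vectors are taken entrywise.

\begin{lemma}\label{lem:oned}
Let $\nu$ be a multiple of $8$, let $1\le m\le\nu/8$ be an integer, and put $N=64\nu(m+1)$. There are weights $a(z)\in[\frac12,\frac32]$ and a set $\mathcal C\subset[\nu]^2$ with $|\mathcal C|\ge\nu m/2$ for which the following holds. Let $\psi_i$ be the orthonormal eigenvectors of $\partial^T\diag(a)\partial$, in increasing order of eigenvalue. Then the matrices $\mathcal M_0$ and $\mathcal M_1$ with columns $\psi_i\psi_j$ and $\partial\psi_i\,\partial\psi_j$, $(i,j)\in\mathcal C$, satisfy
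\[
\|\mathcal M_\alpha Y\|\ge\varsigma\|Y\|\quad\text{for all }Y\text{ and }\alpha=0,1,\qquad\varsigma=(N(2m)^m)^{-C}.
\]
\end{lemma}

\begin{proof}
\emph{The eigenvectors.} Put $\theta_i=\pi i/N$, $\varphi_l=8\nu l\pi/N$ and $\omega(\theta)=2\sin(\theta/2)$. For $0<t\le N^{-C}$, take
\[
a(z)=1+2t\sum_{l=1}^{2m+2}\cos(\varphi_lz).
\]
For $\theta\in(\pi/N)\mathbb Z$ we have $\partial\sin(\theta x)=\omega(\theta)\cos(\theta z)$ and $\partial^T\cos(\theta z)=\omega(\theta)\sin(\theta x)$. For $i\le\nu$ define
\[
\tilde\psi_i=\sin(\theta_ix)+t\sum_{0<|l|\le2m+2}g(\theta_i,\varphi_l)\sin((\theta_i+\varphi_l)x),
\]
where
\[
g(\theta,\varphi)=\frac{\omega(\theta)\omega(\theta+\varphi)}{\omega(\theta)^2-\omega(\theta+\varphi)^2}=-\frac{\sin(\theta/2)\sin((\theta+\varphi)/2)}{\sin(\varphi/2)\sin(\theta+\varphi/2)} .
\]
The denominators are at least $N^{-2}$ in modulus, because $8\theta_i\le|\varphi_l|\le\pi/4$.

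The terms of order $1$ and $t$ cancel in $(\partial^T\diag(a)\partial-\omega(\theta_i)^2)\tilde\psi_i$, so this vector is $O(t^2N^C)$. The unperturbed eigenvalues $\omega(\theta_j)^2$ are at least $N^{-2}$ apart, and they move by $O(tN)$. Hence $\tilde\psi_i$ is within $O(t^2N^C)$ of a multiple of $\psi_i$, with a factor of modulus at most $N$.

\emph{The columns.} Put $\Delta=\lfloor\nu/(8m)\rfloor$. For each integer $\mu\in[5\nu/4,7\nu/4]$, let $\mathcal C_\mu$ consist of the pairs
\[
(\lceil\mu/2\rceil+\iota\Delta,\ \lfloor\mu/2\rfloor-\iota\Delta),\qquad\iota\in[m].
\]
Their $2m$ indices lie in $[\nu/2,\nu]$ and are at least $\Delta$ apart. Let $\mathcal C$ be the union of the $\mathcal C_\mu$.

Expand $\tilde\psi_i\tilde\psi_j$ (if $\alpha=0$) or $\partial\tilde\psi_i\,\partial\tilde\psi_j$ (if $\alpha=1$) in the discrete cosine basis of its grid. Extract the coefficients at the frequencies $\varphi_l+\theta_\mu<\pi$, $1\le l\le2m+2$. This is a linear map of norm at most $N^C$. In units of $\pi/N$, the terms of order $1$ and $t$ have frequencies $|8\nu l'+i\pm j|$ and $|8\nu l'+j\pm i|$. These equal $8\nu l+\mu$ only when $l'=l$, the sign is $+$, and $i+j=\mu$.

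Up to $O(t^2N^C)$, the extracted matrix is therefore block diagonal, with one block for each $\mu$. With $\tau_l=\varphi_l/2$, the entries of a block are
\[
\frac{(-1)^\alpha t}{2\sin\tau_l}\bigl(f_{ij}(\tau_l)+f_{ji}(\tau_l)\bigr),
\]
where
\[
f_{ij}(\tau)=\frac{\sin(\theta_i/2)\sin(\tau+\theta_i/2)}{\sin(\tau+\theta_i)}\bigl[4\sin(\tau+\theta_i/2)\sin(\theta_j/2)\bigr]^\alpha .
\]

\emph{One block.} Given coefficients $Y_{ij}$ on $\mathcal C_\mu$, put
\[
\Phi(\tau)=\prod_{i'}\sin(\tau+\theta_{i'})\sum_{(i,j)\in\mathcal C_\mu}Y_{ij}\bigl(f_{ij}(\tau)+f_{ji}(\tau)\bigr),
\]
where $i'$ runs over the $2m$ indices of $\mathcal C_\mu$. This is a homogeneous polynomial of degree $2m+\alpha$ in $\cos\tau$ and $\sin\tau$. Interpolation at the first $2m+\alpha+1$ points $\tau_l$ gives
\[
\Phi(\tau)=\sum_l\Phi(\tau_l)\prod_{l'\ne l}\frac{\sin(\tau-\tau_{l'})}{\sin(\tau_l-\tau_{l'})}.
\]
Each denominator has modulus at least $1/(8m+8)$. Hence $\sup|\Phi|\le(2m)^{Cm}\max_l|\Phi(\tau_l)|$.

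On the other hand, for $(i,j)\in\mathcal C_\mu$ the value $\Phi(-\theta_i)$ is $4^\alpha Y_{ij}$ times a product of at most $2m+3$ sines. Each sine has modulus at least $1/(Cm^2)$. Thus $\max|Y_{ij}|\le(2m)^{Cm}\max_l|\Phi(\tau_l)|$, and every block has smallest singular value at least $t(2m)^{-Cm}$.

Collecting the errors, we obtain
\[
\|\mathcal M_\alpha Y\|\ge N^{-C}\bigl(t(2m)^{-Cm}-t^2N^C\bigr)\|Y\| .
\]
Take $t=(N(2m)^m)^{-C'}$ with $C'$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\nu$ be the largest multiple of $8$ with $(5\nu)^d\le\rho$, and put
\[
m=\min\{\nu/8,\lfloor L/(C_2\log L)\rfloor\}.
\]
The constant $C_2$ is chosen below, and $C_1$ after it, so that $m\ge1$. Apply Lemma \ref{lem:oned}. Then $N\le16\nu^2\le\rho<(10\nu)^d\le(N-1)^d$.

\emph{The mesh.} Divide $[0,1]$ into $N$ intervals with lengths proportional to $a(z)^{-1/2}$, and form the tensor grid. Split each box into $d!$ simplices, one for each monotone edge path from its lowest to its highest corner. This mesh is quasi-uniform. The components of a gradient on a simplex are the difference quotients along the $d$ edges of its path.

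Each grid edge not contained in the boundary belongs to exactly $d!$ such paths. Hence $D^TD$ is a multiple of the Kronecker sum of $d$ copies of $\partial^T\diag(a)\partial$. Its eigenvectors are $\psi_{\mathbf i}=\psi_{i_1}\otimes\dots\otimes\psi_{i_d}$.

The $i$th one-dimensional eigenvalue lies in $[2i^2/N^2,15i^2/N^2]$. The Kronecker sum therefore has eigenvalues at most $45\nu^2/N^2$ for $\mathbf i\in[\nu]^d$, and above $50\nu^2/N^2$ for $\mathbf i\notin[5\nu]^d$. Since $(5\nu)^d\le\rho$, the space $\mathcal S_\rho$ contains all $\psi_{\mathbf i}$ with $\mathbf i\in[\nu]^d$.

\emph{The range of $G$.} Put $m_*=|\mathcal C|^d$, so that $kd\le Cm_*$. Let $\mathcal G:\R^k\to\R^{m_*}$ be the linear map that sends $p$ to the numbers $\psi_{\mathbf i}^TA\psi_{\mathbf j}$ for which every coordinate pair of $(\mathbf i,\mathbf j)$ lies in $\mathcal C$. For $Y\in\R^{m_*}$ and a grid edge $e$ with difference quotient $\partial_e$, put
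\[
f(e)=\sum_{\mathbf i,\mathbf j}Y_{\mathbf{ij}}\,\partial_e\psi_{\mathbf i}\,\partial_e\psi_{\mathbf j}.
\]
Then $(\mathcal G^TY)_\ell=|\Omega_\ell|f_\ell$, where $f_\ell$ is the sum of $f$ over the path of $\Omega_\ell$. On the edges in the first direction, $f$ equals $(\mathcal M_1\otimes\mathcal M_0^{\otimes(d-1)})Y$ divided by the squared edge lengths. So $\|f\|\ge\varsigma^d\|Y\|$.

Extend any edge to a maximal monotone path $e_1,e_2,\dots$ in the grid whose directions cycle through $1,\dots,d$. This path starts on the boundary. Its first $d-1$ edges, as far as they exist, lie in the boundary, where $f=0$. Any $d$ consecutive edges form the path of a simplex. Thus $f(e_d)$ is one of the $f_\ell$, and each $f(e_{i+d})-f(e_i)$ is the difference of two successive ones. Telescoping gives $|f(e)|\le2\sum_\ell|f_\ell|$.

It follows that $\|\mathcal G^TY\|\ge\varsigma^dN^{-C}\|Y\|$. Hence $\mathcal G([1,2]^k)$ contains a ball of radius $R_*=\varsigma^dN^{-C}/2$.

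\emph{Counting.} Suppose that every $p\in[1,2]^k$ admits a matrix $\hat G$ as in the theorem with $c\le m_*/2$. The span of the selected matrices $X_i^TX_i$ does not depend on $p$, and $\|G\|\le N^C$. So every point of the ball lies within $\epsilon'=\epsilon N^C$ of one of at most $2^{kd}$ subspaces, each of dimension at most $m_*/2$.

The points near one subspace of dimension $c'$ lie in a product of a $c'$-dimensional ball of radius $R_*$ and an $(m_*-c')$-dimensional ball of radius $\epsilon'$. A product of two unit balls lies in a ball of radius $\sqrt2$. For $\epsilon'\le R_*$, comparing volumes therefore gives
\[
1\le2^{kd}\,(2\epsilon'/R_*)^{m_*/2}.
\]
Since $kd\le Cm_*$, this is false when $L\ge C(\log N+m\log(2m))$. That inequality holds for large $C_2$ and $C_1$, because $\log N\le\log\rho\le L/C_1$ and $m\log(2m)\le L/C_2$. Some $p$ therefore requires $c>m_*/2\ge(\nu m/2)^d/2$, which is the stated bound.
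\end{proof}

\begin{thebibliography}{LWKP20}

\bibitem[AT11]{AT11} H. Avron and S. Toledo. Effective stiffness: generalizing effective resistance sampling to finite element matrices. arXiv:1110.4437, 2011.

\bibitem[BL11]{BL11} I. Babu\v{s}ka and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9, 2011.

\bibitem[BSS12]{BSS12} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem[Beb03]{Beb03} M. Bebendorf. A note on the Poincar\'e inequality for convex domains. \emph{Z. Anal. Anwend.}, 22, 2003.

\bibitem[BH03]{BH03} M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.}, 95, 2003.

\bibitem[BHV08]{BHV08} E. Boman, B. Hendrickson and S. Vavasis. Solving elliptic finite element systems in near-linear time with support preconditioners. \emph{SIAM J. Numer. Anal.}, 46, 2008.

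\bibitem[CM97]{CM97} T. Colding and W. Minicozzi. Harmonic functions on manifolds. \emph{Ann. of Math.}, 146, 1997.

\bibitem[DRVW06]{DRVW06} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.}, 2, 2006.

\bibitem[DT04]{DT04} J.-C. Deville and Y. Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika}, 91, 2004.

\bibitem[DM10]{DM10} P. Drineas and M. Mahoney. Effective resistances, statistical leverage, and applications to linear equation solving. arXiv:1005.3097, 2010.

\bibitem[FMP15]{FMP15} M. Faustmann, J. M. Melenk and D. Praetorius. $\mathcal H$-matrix approximability of the inverses of FEM matrices. \emph{Numer. Math.}, 131, 2015.

\bibitem[HOL22]{HOL22} S. Hayakawa, H. Oberhauser and T. Lyons. Positively weighted kernel quadrature via subsampling. \emph{NeurIPS}, 2022. arXiv:2107.09597.

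\bibitem[HJ91]{HJ91} R. Horn and C. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.

\bibitem[Kle10]{Kle10} B. Kleiner. A new proof of Gromov's theorem on groups of polynomial growth. \emph{J. Amer. Math. Soc.}, 23, 2010.

\bibitem[Lin91]{Lin91} F.-H. Lin. Nodal sets of solutions of elliptic and parabolic equations. \emph{Comm. Pure Appl. Math.}, 44, 1991.

\bibitem[LLYE12]{LLYE12} L. Lin, J. Lu, L. Ying and W. E. Adaptive local basis set for Kohn--Sham density functional theory in a discontinuous Galerkin framework I. \emph{J. Comput. Phys.}, 231, 2012.

\bibitem[LSS19]{LSS19} J. Lu, C. Sogge and S. Steinerberger. Approximating pointwise products of Laplacian eigenfunctions. \emph{J. Funct. Anal.}, 277, 2019. arXiv:1811.10447.

\bibitem[LY15]{LY15} J. Lu and L. Ying. Compression of the electron repulsion integral tensor in tensor hypercontraction format with cubic scaling cost. \emph{J. Comput. Phys.}, 302, 2015.

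\bibitem[LWKP20]{LWKP20} R. Lung, Y. Wu, D. Kamilis and N. Polydorides. A sketched finite element method for elliptic models. \emph{Comput. Methods Appl. Mech. Engrg.}, 364, 2020. Numbering as in arXiv:1907.09852.

\bibitem[MJF19]{MJF19} A. Maalouf, I. Jubran and D. Feldman. Fast and accurate least-mean-squares solvers. \emph{NeurIPS}, 2019.

\bibitem[PWN$^+$26]{PWN26} N. Polydorides, Y. Wu, H. Noori, H. Vandierendonck and R. Woods. Low-variance randomised numerical linear algebra for finite element simulation. arXiv:2606.08817, 2026.

\bibitem[RT08]{RT08} V. Rokhlin and M. Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. \emph{Proc. Natl. Acad. Sci. USA}, 105, 2008.

\bibitem[WKP19]{WKP19} Y. Wu, D. Kamilis and N. Polydorides. A row-sampling based randomised finite element method for elliptic partial differential equations. arXiv:1903.07696, 2019.

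\bibitem[XZ03]{XZ03} J. Xu and L. Zikatanov. Some observations on Babu\v{s}ka and Brezzi theories. \emph{Numer. Math.}, 94, 2003.

\bibitem[YP19]{YP19} M. Yano and A. Patera. An LP empirical quadrature procedure for reduced basis treatment of parametrized nonlinear PDEs. \emph{Comput. Methods Appl. Mech. Engrg.}, 344, 2019.

\end{thebibliography}

\end{document}
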